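# Estimating a Convex Data Region Using Maximum Values of Selected Mappings

Claude

*Autonomous unpublished manuscript*

Outlier detection and one-class classification call for an estimate of the region from which the data are drawn. On the line, Watanabe and Watanabe (2007) found the limiting average loss of a corrected sample maximum, and the correction that minimizes it. We consider an arbitrary convex body in \(\mathbb R^d\) and a density that behaves at the boundary like a positive continuous function times the \((\alpha-1)\)-th power of the distance to the boundary. We first extend their formula to every dimension. The volume loss of corrected maxima of projections, multiplied by \(n^{2/(d-1+2\alpha)}\), converges to a constant, which is positive unless the Gauss curvature vanishes almost everywhere. For \(d\ge2\) we then reduce this constant to zero, for every fixed density of this kind, with a single estimator. It uses the maximum values of mappings selected from the data and needs no knowledge of the body, the density or \(\alpha\). No prescribed faster rate holds for all these densities, and for \(d=1\) no estimator has constant zero for all of them.

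KEYWORDS: data region, extreme-value theory, convex hull, superefficiency, approximation of convex bodies

## 1. Introduction

A detector trained on examples of one class has to decide whether a new input could belong to that class. Its errors come from the part of the support that it rejects and the part of the complement that it accepts. The volume of these two parts is therefore a natural measure of its quality.

Watanabe and Watanabe (2007) studied a density on the line that behaves like \(A(a-x)^{\alpha-1}\) at its endpoint \(a\). They calculated the limiting moments of the error of \(\max_iX_i+cn^{-1/\alpha}\) and optimized \(c\). For multi-dimensional data they applied this estimator to several real-valued mappings of the samples. They examined that procedure by experiment, and left open which mappings to use and how many. Other endpoint estimators use more order statistics (Hall, 1982; Hall and Wang, 2005).

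For a convex region, the maxima of all linear mappings determine the convex hull of the samples. For uniform samples the hull attains the minimax rate \(n^{-2/(d+1)}\) (Korostelev and Tsybakov, 1993; Brunel, 2018). Schütt (1994) found the constant of its missed volume for every convex body, and Böröczky et al. (2010) extended this to continuous positive densities. Pointwise limit laws and bias corrections for smooth boundaries are due to Gijbels et al. (1999) and Jeong and Park (2006). Dilations of the hull were proposed by Ripley and Rasson (1977) and Baldin and Reiß (2016), and Brunel (2018) notes that it is unclear whether the constant of the hull is optimal. Piecewise polynomial estimators give faster rates when more smoothness is assumed (Korostelev and Tsybakov, 1993; Härdle et al., 1995).

In this paper we show that, in dimension \(d\ge2\), no additional smoothness is needed to improve the order of the loss at a fixed distribution. For uniform samples, our estimator \(\hat K\) satisfies
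\[
E|\hat K\triangle K|=o\big(n^{-2/(d+1)}\big)\quad\text{for every convex body }K,
\]
and it keeps the minimax rate in the worst case. The same estimator gives the corresponding improvement for every exponent \(\alpha>0\). To our knowledge, this property has not been established before for any estimator, even for uniform samples in the plane.

Section 2 introduces the extreme values that we need. Section 3 extends the loss formula of Watanabe and Watanabe to convex regions. Section 4 gives the new estimator and the main result, Theorem 3, and Section 5 shows its limits. Sections 6 and 7 contain the discussion and the conclusion. The theorems are proved in the Appendix.

## 2. Extreme-Value Statistics

Let \(K\subset\mathbb R^d\) be a convex body, that is, a compact convex set with interior points, and put \(m=d-1\). We write \(|\cdot|\) for volume, \(\|\cdot\|\) for the Euclidean norm and \(dz\) for surface area on \(\partial K\). For independent, identically distributed samples \(X_1,\dots,X_n\) in \(K\) and a unit vector \(u\), let
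\[
M_n(u)=\max_{1\le i\le n}\langle u,X_i\rangle .
\]
The minimum in direction \(u\) is \(-M_n(-u)\), so it suffices to treat maxima. The convex hull of the samples is \(P_n=\{x:\langle u,x\rangle\le M_n(u)\text{ for all }u\}\).

By Alexandrov's theorem (Schneider, 2014), almost every \(z\in\partial K\) is a *normal point*. This means that the outer unit normal \(\nu(z)\) is unique and that, in tangent and inner normal coordinates \((v,y)\in\mathbb R^m\times\mathbb R\) at \(z\), the body is locally \(\{y\ge\varphi(v)\}\) with
\[
\varphi(v)=\tfrac12\langle Hv,v\rangle+o(\|v\|^2).
\]
The Gauss curvature is \(\kappa(z)=\det H\). For \(d=1\), \(dz\) is counting measure and \(\kappa=1\).

The local limit of the hull is described by a Poisson process above a paraboloid, as in Jeong and Park (2006) and Calka et al. (2013). For \(\alpha>0\), let \(\Pi\) be a Poisson process on \(\{y>\|v\|^2/2\}\) with intensity \((y-\|v\|^2/2)^{\alpha-1}\), and put
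\[
W=\inf\{y:(0,y)\in\operatorname{conv}\Pi\}.
\]
The process has finitely many points below each non-vertical hyperplane, and infinitely many above each nonempty open subset of \(\mathbb R^m\). Hence the closure of \(\operatorname{conv}\Pi\) is the epigraph of a finite convex function, whose value at \(0\) is \(W\in(0,\infty)\). The variable \(W\) is not constant, because \(\{y\le t\}\) is empty with positive probability for every \(t\). For \(d=1\) it has the Weibull law \(P(W>t)=\exp(-t^\alpha/\alpha)\).

## 3. Estimation of the Data Region

Let \(\delta(x)\) be the distance from \(x\) to \(\partial K\). The density \(f\) of the samples is subject to two conditions.

(i) \(f\) vanishes outside a convex body \(K\).

(ii) For some \(\alpha>0\) and some positive continuous function \(A\) on \(K\),
\[
\frac{f(x)}{A(x)\delta(x)^{\alpha-1}}\to1\qquad(\delta(x)\to0,\ x\in\operatorname{int}K).
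\]

We put
\[
\gamma=\frac2{m+2\alpha},\qquad s_n=n^{-\gamma},\qquad \sigma(z)=\left(\frac{\sqrt{\kappa(z)}}{A(z)}\right)^{\gamma}.
\]
For a continuous function \(c\ge0\) on the unit sphere, correcting the maximum in every direction gives the estimator
\[
K_n^c=\{x:\langle u,x\rangle\le M_n(u)+c(u)s_n\ \text{for all unit vectors }u\}.
\]
For \(k\ge1\) and \(l_1,l_2>0\), the loss of a set \(S\) is
\[
\Lambda_k(S)=l_1\int_{K\setminus S}k\,\delta^{k-1}dx+l_2\int_{S\setminus K}k\,\delta^{k-1}dx .
\]
Let \(\ell(t)=l_1|t|^k\) for \(t<0\) and \(\ell(t)=l_2t^k\) for \(t\ge0\). On the line, a small outward error \(t\) at an endpoint contributes \(\ell(t)\) to the loss. For \(k=l_1=l_2=1\), the loss is the volume \(|S\triangle K|\) of the symmetric difference.

**Theorem 1.** Assume (i) and (ii). If \(k\ge1\) and \(km<m+2\alpha\), then
\[
\lim_{n\to\infty}n^{k\gamma}E\Lambda_k(K_n^c)=\int_{\partial K}E\,\ell\big(c(\nu(z))-\sigma(z)W\big)\,dz<\infty. \tag{1}
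\]

The value \(k=1\) is always allowed. For \(d=1\) every \(k\ge1\) is allowed, and the two terms of eq. (1) give the moment formulas in Theorem 4 of Watanabe and Watanabe (2007).

**Corollary 1.** In Theorem 1, let \(w^*\) minimize \(E\ell(w-W)\). The limit in eq. (1) is at least
\[
E\ell(w^*-W)\int_{\partial K}\sigma^k\,dz, \tag{2}
\]
which is positive unless \(\kappa=0\) almost everywhere. If \(d=1\), or if \(\partial K\) is \(C^2\) with positive curvature, this value is attained by \(c^*(\nu(z))=w^*\sigma(z)\).

(Proof of Corollary 1). Minimize the integrand at each \(z\), using the homogeneity of \(\ell\). The factor \(E\ell(w^*-W)\) is positive because \(W\) is not constant. In the two stated cases \(\nu\) is a homeomorphism, so \(c^*\) is continuous. (Q.E.D.)

For \(k=1\), \(w^*\) is an \(l_1/(l_1+l_2)\)-quantile of \(W\). On the line this recovers the coefficient \(\{(\alpha/A)\log(1+l_1/l_2)\}^{1/\alpha}\) of Watanabe and Watanabe.

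## 4. Selection of the Mappings

In this section \(d\ge2\). To go below eq. (2), we use mappings that add a distance to a projection:
\[
g(x)=\|Gx+b\|+\langle u,x\rangle,\qquad G\in\mathbb R^{d\times d},\quad b,u\in\mathbb R^d. \tag{3}
\]
They are convex. Hence
\[
S(g_1,\dots,g_D)=\Big\{x:g_j(x)\le\max_{1\le i\le n}g_j(X_i),\ j=1,\dots,D\Big\} \tag{4}
\]
is a convex set containing \(P_n\).

For a \(C^2\) body with positive curvature, the best approximation by \(D\) half-spaces has a volume error of exact order \(D^{-2/m}\) (Ludwig, 1999). The mappings of eq. (3) improve on this order for every convex body.

**Theorem 2.** Let \(a_D(K)\) be the infimum of \(|S\setminus K|\) over the sets \(S=\bigcap_{j\le D}\{g_j\le\max_Kg_j\}\), with \(g_j\) as in eq. (3). For every convex body \(K\) in dimension \(d\ge2\),
\[
a_D(K)=o(D^{-2/m})\qquad(D\to\infty).
\]

We select the mappings and their number in three steps, for \(n\ge2d+2\).

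**Step 1 (volume).** Put \(\hat s=1-|P_{\lfloor n/2\rfloor}|/|P_n|\). If \(\hat s=0\), set \(\hat K=P_n\), which has the form of eq. (4), and stop. Otherwise put
\[
\hat\gamma=\frac{1+\log(1/\hat s)}{\log n},\qquad \hat e=\frac{\hat s}{2^{\hat\gamma}-1},\qquad \hat V=(1+\hat e)|P_n| .
\]

**Step 2 (pilot region).** For \(h\in\{1,\frac12,\frac14,\dots\}\), divide \(\mathbb R^d\) into a grid of half-open cubes of side \(h\). Let \(\mathcal T_h\) consist of the bounded sets \(T\supset P_n\) of the following form. In at most \(\hat s\,h^{-m-2}\) *exceptional* cubes \(Q\), we have \(T\cap Q=P_n\cap Q\). In each other cube, \(T\cap Q=Q\cap\{q_Q\le0\}\) for a polynomial \(q_Q\) of degree at most two. Choose \(\hat h\) and \(\hat T\in\mathcal T_{\hat h}\) to minimize
\[
\frac{(|T|-\hat V)_+}{\hat s}+\frac{\hat s}{h^2}. \tag{5}
\]

**Step 3 (mappings).** Among the sets \(S\) of eq. (4) with \(|S|\le(1+2\hat e)|P_n|\), choose \(\hat K\), with \(\hat D\) mappings, to minimize
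\[
\frac{|S\triangle\hat T|}{\hat s}+D\,\hat s^{m/2}. \tag{6}
\]

In Steps 2 and 3 we use rational coefficients and take the first candidate, in a fixed enumeration, whose value is within \(1/n\) of the infimum. This makes the estimator measurable. Candidates always exist: a union of cubes in Step 2, and a polytope close to \(P_n\) in Step 3. None of the steps uses \(K\), \(A\) or \(\alpha\).

**Theorem 3.** Let \(d\ge2\).

(a) For every density satisfying (i) and (ii),
\[
\lim_{n\to\infty}n^{\gamma}E|\hat K\triangle K|=0 .
\]

(b) If in addition \(\kappa>0\) on a set of positive area, then \(\hat D/n^{m/(m+2\alpha)}\to0\) in probability.

(c) Assume (i), and suppose that \(K\) contains a ball of radius \(\rho\), has diameter at most \(R\), and that \(f\ge a\delta^{\alpha-1}\) in its interior, where \(a,\alpha>0\). Then \(E|\hat K\triangle K|\le C(d,\alpha,a,\rho,R)\,n^{-\gamma}\). For the uniform distribution on any convex body,
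\[
E|\hat K\triangle K|\le C(d)\,|K|\,n^{-2/(d+1)}.
\]

**Corollary 2.** Under the assumptions of Theorem 3(b), for all \(l_1,l_2>0\) and every continuous correction \(c\ge0\), including one that depends on \(f\),
\[
\frac{E\Lambda_1(\hat K)}{E\Lambda_1(K_n^c)}\to0 .
\]

(Proof of Corollary 2). The numerator is \(o(s_n)\) by Theorem 3(a). The denominator has exact order \(s_n\) by Theorem 1 and Corollary 1. (Q.E.D.)

## 5. Limits of the Improvement

The next two theorems apply to any sequence \(\tilde K_n\) of measurable set estimators, which may use the value of \(\alpha\). The first shows that Theorem 3(a) cannot be sharpened to a prescribed rate.

**Theorem 4.** Let \(d\ge2\), \(\alpha>0\) and \(0<\epsilon_n\to0\). For any \(\tilde K_n\) there is a density satisfying (i) and (ii) with this \(\alpha\), on a \(C^2\) body with positive curvature, such that
\[
\limsup_{n\to\infty}\frac{E|\tilde K_n\triangle K|}{\epsilon_nn^{-\gamma}}=\infty .
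\]
For \(\alpha=1\) the density can be taken uniform.

The second shows that the assumption \(d\ge2\) is necessary.

**Theorem 5.** Let \(d=1\) and \(\alpha>0\). For any \(\tilde K_n\) there is a density satisfying (i) and (ii) with this \(\alpha\) such that
\[
\limsup_{n\to\infty}n^{1/\alpha}E|\tilde K_n\triangle K|>0 .
\]

## 6. Discussion

At a curved boundary point, the hull is determined by samples within a distance of order \(\sqrt{s_n}\). At almost every point, a fixed convex boundary is quadratic up to an error \(o(s_n)\) on any constant multiple of this scale. One curved constraint can therefore pool the extreme values behind many facets. How far the pooling can go depends on \(K\), and Step 2 decides it by comparison with \(\hat V\). The estimate \(\hat V\) is accurate because it averages over the whole boundary, which is not possible on the line.

The selection also saves mappings. For a \(C^2\) body with positive curvature, the result of Ludwig (1999) shows that an error \(o(s_n)\) requires a number of linear mappings of larger order than \(n^{m/(m+2\alpha)}\). By Theorem 3(b), \(\hat D\) is of smaller order than this.

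The convergence in Theorem 3(a) is not uniform in \(K\), so it is consistent with the minimax lower bound. Superefficiency at every parameter was studied for function estimation by Brown et al. (1997). A similar gap between a class and each of its members occurs in rational approximation (Petrushev and Popov, 1987).

Several of our tools come from earlier work. Step 1 is a half-sample extrapolation of jackknife type. Step 2 is related to piecewise polynomial boundary estimation and to penalized minimum volume sets (Scott and Nowak, 2006). The domination argument for Theorem 1 follows Schütt (1994), and the proof of Theorem 4 uses the usual scheme for individual lower bounds (Antos and Lugosi, 1998).

Theorem 3 concerns the volume loss only. We do not claim that \(\hat K\) attains the faster rates available for smoother boundaries. We have also not studied efficient algorithms for eqs. (5) and (6), or the performance in small samples.

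## 7. Conclusion

Under conditions (i) and (ii), we extended the average loss formula for corrected extreme values to convex regions of any dimension. For \(d\ge2\), selecting the mappings and their number from the data reduces the limiting constant of the volume loss to zero at every fixed density. This is impossible on the line, and no prescribed faster rate holds for the whole class. A fast algorithm with the same guarantee remains to be found.

## Appendix

We place the origin so that \(\rho B\subset K\subset RB\), where \(B\) is the unit ball. The position of the grid plays no role. The law of the samples is \(\mu\), and their empirical measure is \(\mu_n\). The letter \(C\) denotes positive constants that may change from line to line and do not depend on \(n\) or \(h\). Note that \(1/n=s_n^{\alpha+m/2}\).

We use three published facts.

**(F1)** (Schütt and Werner, 1990.) Let \(r(z)\) be the largest radius, at most \(\rho\), of a ball in \(K\) that contains \(z\in\partial K\). For \(0\le t\le1\), the set \(\{r\ge t\rho\}\) carries at least the fraction \((1-t)^m\) of the area of \(\partial K\). Hence \(\int r^{-\theta}dz\le C(d,\theta,\rho,R)\) for \(0\le\theta<1\).

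**(F2)** (Dudley, 1974.) For \(0<h\le1\) there is a polytope with at most \(Ch^{-m}\) facets that contains \(K\) and lies in \(K+h^2B\).

**(F3)** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) For a countable VC class of subsets of a set \(U\), we have \(E\sup|\mu_n-\mu|\le C\sqrt{\mu(U)/n}\), where \(C\) depends only on the VC dimension. This applies to the sets \(U\cap\{q>0\}\), with \(q\) a rational polynomial of degree at most two, and then \(C=C(d)\).

Put \(p(z)=\langle z,\nu(z)\rangle\in[\rho,R]\). We use the coordinates
\[
x=(1-ts_n)z,\qquad dx=s_n(1-ts_n)^mp(z)\,dt\,dz\qquad(z\in\partial K,\ ts_n<1). \tag{7}
\]
Here \(\delta(x)\le R|t|s_n\), and \(\delta(x)/s_n\to|t|p(z)\) at normal points.

**Lemma 1.** Let \(k\) be as in Theorem 1. For \(0<ts_n<1\),
\[
P\big((1-ts_n)z\notin P_n\big)\le\Theta(z,t):=C\exp\big(-r(z)^{m/2}t^{1/\gamma}/C\big).
\]
Moreover, \(\int_{\partial K}\int_0^\infty t^{k-1}\Theta\,dt\,dz<\infty\) and \(E|K\setminus P_n|^k\le Cs_n^k\). This holds under (i) and (ii). It also holds under the assumptions of Theorem 3(c), with constants depending only on \(d,\alpha,a,\rho,R,k\).

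*Proof.* Fix \(z\) with \(r=r(z)>0\), put \(\nu=\nu(z)\), and let \(0<t\le1/2\). For a small \(\beta=\beta(\rho)\le1/2\), consider the cylinder
\[
Z=\{(1-t)z+v+y\nu:\ v\perp\nu,\ \|v\|\le\beta\sqrt{rt},\ |y|\le\beta t\}.
\]
Every \(x\in Z\) is within \(\rho t/2\) of \((1-t)z'\) for some \(z'\in K\). If \(t\ge r\), take \(z'=z\). If \(t<r\), put \(v'=v/(1-t)\) and take \(z'=z+v'-\|v'\|^2\nu/r\). This point lies in the inscribed ball at \(z\) because \(\|v'\|\le r\), and \(\|x-(1-t)z'\|\le(\beta+4\beta^2)t\).

Since \((1-t)z'+t\rho B\subset K\), we get \(Z\subset K\) and \(\delta\ge\rho t/2\) on \(Z\). The tangent plane at \(z\) gives \(\delta\le(R+\beta)t\) on \(Z\). So, for \(t\) below a constant \(t_0\), each of the \(2^d\) orthants of \(Z\) has probability at least \(r^{m/2}t^{1/\gamma}/C\). If each contains a sample, then \((1-t)z\in P_n\).

We also have \(P(0\notin P_n)\le Ce^{-n/C}\). Under (ii), use small neighborhoods of the \(2d\) boundary points on the coordinate axes. In the setting of Theorem 3(c), use the orthants of \(\rho B/2\).

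Let \(t_n(z)\) be the least \(t\ge0\) with \((1-t)z\in P_n\) if \(0\in P_n\), and let \(t_n(z)=1\) otherwise. We have shown that
\[
P(t_n(z)>t)\le C\exp(-nr^{m/2}t^{1/\gamma}/C)
\]
for \(t\le t_0\). Since \(t_n\le1\), this holds for all \(t\) with a larger \(C\), which gives the first assertion. Next,
\[
\int_0^\infty t^{k-1}\Theta(z,t)\,dt=Cr(z)^{-km/(m+2\alpha)},
\]
which is integrable by (F1). The moment bound follows from \(|K\setminus P_n|\le R\int t_n\,dz\) and Jensen's inequality. (Q.E.D.)

**Lemma 2.** Assume (i) and (ii). Let \(z\) be a normal point and let \(z_n=z+O(s_n)\) satisfy \(\langle z-z_n,\nu(z)\rangle/s_n\to t\), where \(t\) is not an atom of \(\sigma(z)W\). Then
\[
P(z_n\in P_n)\to P(\sigma(z)W\le t).
\]
Events of this kind at two distinct normal points are asymptotically independent.

*Proof.* Suppose first that \(\kappa(z)>0\), and write \(\sigma=\sigma(z)\). In the local coordinates at \(z\), pull back the samples by
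\[
\Psi_n(v,y)=\big(\sqrt{\sigma s_n}\,H^{-1/2}v,\ \sigma s_ny\big).
\]
The boundary becomes the graph of a function \(\varphi_n\) that converges locally uniformly to \(\|v\|^2/2\). The slopes of \(\varphi\) tend to zero at the origin, so \(\delta\) is asymptotic there to the vertical distance from the graph. Since \(nA(z)(\sigma s_n)^{1/\gamma}\kappa(z)^{-1/2}=1\), the intensity of the transformed samples is \((1+o(1))(y-\varphi_n(v))^{\alpha-1}\) above the graph, uniformly on bounded sets.

This intensity converges locally in \(L^1\) to that of \(\Pi\). By the Poisson approximation of the binomial law, the samples in any bounded window converge to \(\Pi\) in total variation. Also \(\Psi_n^{-1}z_n\to(0,t/\sigma)\).

If \(W<t/\sigma\), this limit point is interior to the hull of finitely many points of \(\Pi\). If \(W>t/\sigma\), there is an affine function \(\lambda\) with \(\lambda(0)>\max(0,t/\sigma)\) such that \(\Pi\) has no point in \(\{y\le\lambda(v)\}\). The sets \(\Psi_n^{-1}K\cap\{y\le\lambda(v)\}\) eventually lie in a fixed box. Indeed, they are convex, contain the origin, and eventually miss the boundary of a sufficiently large box.

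Thus, outside an event of arbitrarily small probability, the samples in a fixed window decide whether \(z_n\in P_n\), and the limit follows. Windows at distinct boundary points are eventually disjoint and give independent Poisson limits.

Now suppose that \(\kappa(z)=0\). If \(t<0\), then \(z_n\notin K\) for large \(n\). If \(t>0\), fix \(\theta>0\). For large \(n\), the cylinder
\[
z_n+\{\langle(H+\theta I)v,v\rangle\le ts_n/2,\ |y|\le ts_n/4\}
\]
lies in \(K\), and \(ts_n/4\le\delta\le2ts_n\) on it. Each of its orthants along the principal axes has probability at least \(t^{1/\gamma}\det(H+\theta I)^{-1/2}/(Cn)\), with \(C\) independent of \(\theta\). Letting \(n\to\infty\) and then \(\theta\to0\) gives \(P(z_n\in P_n)\to1\). An event whose probability tends to \(0\) or \(1\) is asymptotically independent of any other. (Q.E.D.)

#### Proof of Theorem 1.

Fix a normal point \(z\), and put \(\nu=\nu(z)\), \(c_0=c(\nu)\) and \(z_n=(1-ts_n)z\). Given \(\epsilon>0\), choose an open neighborhood of \(\nu\) in the sphere on which
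\[
(c_0-\epsilon)\langle u,\nu\rangle\le c(u)\le(c_0+\epsilon)\langle u,\nu\rangle .
\]
Outside it, \(\max_{x\in K}\langle u,x-z\rangle\) is bounded away from zero, because the normal at \(z\) is unique. The functions \(M_n\) converge uniformly in probability to the support function of \(K\). So, with probability tending to one, the directions outside the neighborhood impose no constraint within \(O(s_n)\) of \(z\). On this event,
\[
z_n-(c_0-\epsilon)s_n\nu\in P_n\ \Longrightarrow\ z_n\in K_n^c\ \Longrightarrow\ z_n-(c_0+\epsilon)s_n\nu\in P_n .
\]
By Lemma 2, \(P(z_n\in K_n^c)\to P(\sigma W\le tp+c_0)\) for all but countably many \(t\).

Write \(s_n^{-k}E\Lambda_k(K_n^c)\) as an integral in the coordinates of eq. (7). We have \(P_n\subset K_n^c\subset(1+Cs_n)K\). Hence the integrand is at most \(Ct^{k-1}\Theta(z,t)\) for \(t>0\), is bounded for \(-C\le t<0\), and vanishes for \(t<-C\). By dominated convergence and the substitution \(w=|t|p(z)\), the limit is
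\[
\int_{\partial K}\int_0^\infty kw^{k-1}\big\{l_1P(\sigma W-c_0>w)+l_2P(c_0-\sigma W\ge w)\big\}\,dw\,dz .
\]
This is eq. (1). (Q.E.D.)

#### Proof of Theorem 2.

For \(\epsilon,L>0\), let \(E(\epsilon,L)\) be the set of normal points \(z\) such that \(H\le LI\) and, within the closed ball of radius \(1/L\) about \(z\),
\[
\{y\ge\tfrac12\langle Hv,v\rangle+\epsilon\|v\|^2\}\subset K\subset\{y\ge\tfrac12\langle Hv,v\rangle-\epsilon\|v\|^2\}. \tag{8}
\]
As \(L\to\infty\), these sets increase to the set of all normal points. Let \(E'\) be the part of \(E(\epsilon,L)\) where \(H\ge4\epsilon I\). We can make both \(\epsilon\) and the area of \(\{\kappa>0\}\setminus E'\) arbitrarily small, by choosing first \(\epsilon\) and then \(L\).

For small \(h\), we build a set \(S\supset K\) from three families of constraints. Each has at most \(Ch^{-m}\) members, with \(C\) independent of \(\epsilon\) and \(L\). Let \(\tau(z)=\max\{\tau:(1+\tau)z\in S\}\).

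*All points.* The first family consists of the half-spaces of (F2). It ensures that \(\tau\le h^2/\rho\) everywhere.

*Points of zero curvature.* The second family consists of the supporting half-spaces at \(\lceil h^{-m}\rceil\) independent uniform points of \(\partial K\). Let \(z\) be a normal point with \(\kappa(z)=0\), and fix \(\eta,\theta>0\). Suppose that one of the random points is \((v,\varphi(v))\) with \(\langle(H+\theta I)v,v\rangle\le\eta h^2\). Its supporting plane has slope \(o(1)\) as \(h\to0\). By convexity, the height of this plane at the origin is at least \(2\varphi(v)-\varphi(2v)\), which is at least \(-2\eta h^2\) for small \(h\). Hence \(\tau(z)\le4\eta h^2/\rho\).

The probability that there is no such point is at most
\[
\exp\{-\eta^{m/2}\det(H+\theta I)^{-1/2}/C\}.
\]
Letting \(h\to0\) and then \(\theta\to0\) shows that \(\tau(z)/h^2\to0\) in probability.

*Points of \(E'\).* For \(z\in E'\), put \(q(v)=\frac12\langle Hv,v\rangle-\epsilon\|v\|^2\), so that \(q(v)\ge\epsilon\|v\|^2\). For \(\beta>0\), let
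\[
S_z=\{y\ge0,\ y+\beta y^2\ge q(v)\}=\left\{\sqrt{\frac{q(v)}\beta+\frac1{4\beta^2}}-y\le\frac1{2\beta}\right\}.
\]
This solid sheet of a hyperboloid is a sublevel set of a mapping of eq. (3).

By eq. (8), \(S_z\) contains the points of \(K\) within \(1/L\) of \(z\). The points of \(K\) at distance exactly \(1/L\) satisfy \(y\ge\epsilon\|v\|^2\), and hence \(y\ge y_0(\epsilon,L)>0\). By convexity, all farther points of \(K\) also satisfy \(y\ge y_0\). Since \(q\le2LR^2\) on \(K\), one large value of \(\beta\) gives \(K\subset S_z\) for all \(z\in E'\).

The third family consists of the sets \(S_z\) for \(z\) in a maximal \(h\)-separated subset of \(E'\). Any \(z'\in E'\) is within \(h\) of such a \(z\). In the coordinates at \(z\), write \(z'=(v,y)\) and \((1+\tau(z'))z'=(v',y')\). For small \(h\),
\[
y\le q(v)+2\epsilon h^2,\qquad v'=v+O(h^2),\qquad 0\le y'\le y-\rho\tau(z')/2 .
\]
Since \((v',y')\in S_z\),
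\[
q(v)-O(h^3)\le y'+\beta y'^2\le q(v)+2\epsilon h^2-\rho\tau(z')/2+O(h^4).
\]
Thus \(\tau\le5\epsilon h^2/\rho\) on \(E'\) for small \(h\).

Finally, \(|S\setminus K|\le C\int\tau\,dz\). The three bounds and bounded convergence give
\[
\limsup_{h\to0}h^{-2}E|S\setminus K|\le C\big(\epsilon+\operatorname{area}(\{\kappa>0\}\setminus E')\big),
\]
with \(C\) independent of \(\epsilon\) and \(L\). The right side is arbitrarily small. Lowering each threshold to \(\max_Kg_j\) only shrinks \(S\), so taking \(h\) to be a constant multiple of \(D^{-1/m}\) proves the theorem. (Q.E.D.)

Rational coefficients give the same value of \(a_D(K)\). Indeed, let \(S\) lie in the interior of a large ball. After a small perturbation of the mappings, the part of the new set in that ball lies in \(\bigcap_j\{g_j\le\max_Kg_j+\eta\}\), with \(\eta\) arbitrarily small. These sets decrease to \(S\) as \(\eta\downarrow0\), and convexity keeps the new set inside the ball.

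Two more lemmas are needed for Theorem 3. Put
\[
J=EW\int_{\partial K}\sigma\,dz,\qquad U_L=\{x\in K:\delta(x)\le Ls_n\}.
\]

**Lemma 3.** Assume (i), (ii) and \(d\ge2\).

(a) \(|K\setminus P_n|/s_n\to J\) in \(L^1\).

(b) If random sets \(F_n\subset K\setminus P_n\) satisfy \(\mu(F_n\cap U_L)=o_P(s_n^\alpha)\) for every \(L\), then \(|F_n|=o_P(s_n)\).

*Proof.* (a) The mean converges by Theorem 1. Write the variable as an integral of indicators, using eq. (7). By Lemma 1, the part with \(t>L\) has a mean that tends to zero as \(L\to\infty\), uniformly in \(n\). The variance of the part with \(t\le L\) is an integral of bounded covariances. Since \(d\ge2\), the diagonal \(z=z'\) has measure zero, so the covariances tend to zero almost everywhere by Lemma 2.

(b) Fix \(0<\eta<L\). We have \(|U_\eta|\le C\eta s_n\), and Lemma 1 gives
\[
E|(K\setminus P_n)\setminus U_L|\le Rs_n\int_{\partial K}\int_{L/R}^\infty\Theta\,dt\,dz .
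\]
On \(U_L\setminus U_\eta\), condition (ii) gives \(f\ge s_n^{\alpha-1}/C_{\eta,L}\) for large \(n\). So the part of \(F_n\) in this layer has volume \(o_P(s_n)\). Let \(\eta\to0\) and \(L\to\infty\). (Q.E.D.)

**Lemma 4.** Let \(d\ge2\). As \(h\to0\), all but \(o(h^{-m})\) cubes \(Q\) of the grid of side \(h\) can be given rational polynomials \(q_Q\) of degree at most two such that
\[
K\cap Q\subset\{q_Q\le0\},\qquad \sum_Q\big|(Q\cap\{q_Q\le0\})\setminus K\big|=o(h^2).
\]

*Proof.* For cubes that miss \(\partial K\), take \(q_Q=\pm1\). At most \(Ch^{-m}\) cubes remain. Fix \(\epsilon>0\), and choose \(L\) so that \(\partial K\setminus E(\epsilon,L)\) has area at most \(\epsilon\).

In each remaining cube choose a point of \(\partial K\), and discard the cube if the ball of radius \(h\) about that point misses \(E(\epsilon,L)\). These balls have bounded overlap, and each meets \(\partial K\) in area at least \(h^m/C\). Hence at most \(C\epsilon h^{-m}\) cubes are discarded.

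Each other cube lies within \((1+\sqrt d)h\) of some \(z\in E(\epsilon,L)\). In the coordinates at \(z\), take
\[
\tfrac12\langle Hv,v\rangle-\epsilon\|v\|^2-y-\epsilon h^2,
\]
and change it by at most \(\epsilon h^2\) on \(Q\) to obtain rational coefficients. For small \(h\), eq. (8) gives the inclusion, and an excess volume of at most \(C\epsilon h^{m+2}\) in the cube. The total excess is at most \(C\epsilon h^2\). The constants do not depend on \(\epsilon\), so we may let \(\epsilon\to0\) slowly with \(h\). (Q.E.D.)

#### Proof of Theorem 3.

*Integrability and part (c).* By construction \(P_n\subset\hat K\) and \(|\hat K\setminus P_n|\le2\hat e|K|\), where we set \(\hat e=0\) if \(\hat s=0\). Hence
\[
|\hat K\triangle K|\le|K\setminus P_n|+2\hat e|K|. \tag{9}
\]
Choose \(k>1\) with \(km<m+2\alpha\). Since \(\hat s\le|K\setminus P_{\lfloor n/2\rfloor}|/|K|\), Lemma 1 gives \(E\hat s^k\le Cs_n^k\). We always have \(\hat\gamma\ge1/\log n\), and \(\hat\gamma\ge\gamma/2\) when \(\hat s\le n^{-\gamma/2}\). Therefore
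\[
\hat e\le C\hat s+2(\log n)\,n^{(k-1)\gamma/2}\hat s^k .
\]
The last term has mean at most \(Cs_n(\log n)n^{-(k-1)\gamma/2}=o(s_n)\).

This proves the first bound in (c). For uniform samples, the right side of eq. (9) divided by \(|K|\) has an affine invariant law. By John's theorem we may bound it assuming \(B\subset K\subset dB\), which proves the second bound.

The same estimates show that \(|\hat K\triangle K|/s_n\) is uniformly integrable. If \(J=0\), they prove (a) by Lemma 3(a). From now on let \(J>0\), which is the assumption of (b). It remains to prove (a) and (b) in probability.

*Step 1.* By Lemma 3(a),
\[
\hat s/s_n\to(2^\gamma-1)J/|K|>0 \tag{10}
\]
in probability. Hence \(\hat\gamma\to\gamma\) and \(\hat e|P_n|/s_n\to J\) in probability, so that
\[
\hat V=|K|+o_P(s_n),\qquad(1+2\hat e)|P_n|=|K|+Js_n+o_P(s_n). \tag{11}
\]

*Step 2.* Fix \(\lambda\ge1\), and take the dyadic \(h\) with \(\lambda\hat s\le h^2<4\lambda\hat s\). Form \(T\) from the polynomials of Lemma 4, treating the discarded cubes as exceptional. At least \(h^{-m}/(4\lambda)\) exceptional cubes are allowed, so \(T\in\mathcal T_h\) with probability tending to one. Also \(|T|\le|K|+o(h^2)\). By eqs. (10) and (11), the value of eq. (5) at \((h,T)\) is at most \(1/\lambda+o_P(1)\). Since \(\lambda\) is arbitrary,
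\[
(|\hat T|-|K|)_+=o_P(s_n),\qquad \hat s/\hat h^2=o_P(1),\qquad s_n/\hat h^2=o_P(1). \tag{12}
\]

We next bound the part of \(K\) that \(\hat T\) misses. Fix \(L\). Inside \(K\), the level sets of \(\delta\) at small levels are convex surfaces, so each has area at most \(2dh^m\) in a cube of side \(h\). By the coarea formula and (ii), for large \(n\),
\[
\mu(U_L)\le C_Ls_n^\alpha,\qquad \mu(U_L\cap Q)\le C_Ls_n^\alpha h^m .
\]
The exceptional cubes of \(\hat T\) therefore contribute at most \(C_Ls_n^\alpha\hat s/\hat h^2=o_P(s_n^\alpha)\) to \(\mu(U_L\setminus\hat T)\).

In any other cube, \(Q\setminus\hat T=Q\cap\{q_Q>0\}\) contains no sample. Its contribution is thus at most
\[
\xi_Q=\sup_q\big|(\mu_n-\mu)(U_L\cap Q\cap\{q>0\})\big|,
\]
where \(q\) ranges over the rational polynomials of degree at most two.

For deterministic \(h\) with \(s_n\le h^2\le1\) and large \(n\), at most \(Ch^{-m}\) cubes meet \(U_L\). By (F3) and the Cauchy–Schwarz inequality,
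\[
E\sum_Q\xi_Q\le C\sqrt{\frac{h^{-m}\mu(U_L)}n}\le C_Ls_n^\alpha\left(\frac{s_n}{h^2}\right)^{m/4}.
\]
Since \(m\ge1\), the sum of these bounds over all dyadic \(h\) with \(\lambda s_n\le h^2\le1\) is at most \(C_L\lambda^{-m/4}s_n^\alpha\). By eq. (12), \(\hat h\) is among these values with probability tending to one. Markov's inequality, followed by \(\lambda\to\infty\), gives \(\mu(U_L\setminus\hat T)=o_P(s_n^\alpha)\).

Because \(\hat T\supset P_n\), Lemma 3(b) yields \(|K\setminus\hat T|=o_P(s_n)\). With eq. (12),
\[
|\hat T\triangle K|=|\hat T|-|K|+2|K\setminus\hat T|=o_P(s_n). \tag{13}
\]

*Step 3.* By Theorem 2, there are deterministic numbers \(D_n=o(s_n^{-m/2})\) and deterministic rational mappings \(g_1,\dots,g_{D_n}\), depending on \(n\), such that \(S^*=\bigcap_j\{g_j\le\max_Kg_j\}\) satisfies \(|S^*\setminus K|=o(s_n)\). The set \(S^\circ=S(g_1,\dots,g_{D_n})\) of eq. (4) satisfies \(P_n\subset S^\circ\subset S^*\).

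By exchangeability, a new sample exceeds the maximum of a fixed mapping with probability at most \(1/(n+1)\). Hence
\[
E\mu(K\setminus S^\circ)\le D_n/n=o(s_n^\alpha).
\]
Lemma 3(b) now gives \(|S^\circ\triangle K|=o_P(s_n)\).

By eq. (11) and \(J>0\), the set \(S^\circ\) meets the volume constraint of Step 3 with probability tending to one. By eqs. (10) and (13), its value in eq. (6) is \(o_P(1)\). Both terms of eq. (6) are therefore \(o_P(1)\) for \(\hat K\). The first term, together with eq. (13), gives \(|\hat K\triangle K|=o_P(s_n)\), which proves (a). The second gives \(\hat D=o_P(s_n^{-m/2})\), which is (b). (Q.E.D.)

#### Proof of Theorem 4.

Write the lower boundary of the unit ball as \(y=\varphi(v)\) over a small cube \(Q_0\subset\mathbb R^m\) centered at the origin, and put \(t=y-\varphi(v)\). Let \(f_0\) be a density on the ball that satisfies (ii) and equals \(at^{\alpha-1}\) on \(\{v\in Q_0,\ 0<t<1/2\}\), for some \(a>0\).

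Take disjoint closed cubes \(Q_1,Q_2,\dots\) in the interior of \(Q_0\) that shrink to the origin, and small positive numbers \(\eta_j\downarrow0\). Divide \(Q_j\) into subcubes of side \(h_j\), and put \(n_j=\lceil h_j^{-(m+2\alpha)}\rceil\). Choose \(h_j\downarrow0\) so small that \(\epsilon_{n_j}\le\eta_j|Q_j|/j\).

Let \(\psi\) be a nonzero smooth function with compact support in \((0,1)^m\) and \(0\le\psi\le1\). Give each subcube \(Q\), with lower corner \(v_Q\), a bit \(\omega_Q\). For \(v\in Q\subset Q_j\), put
\[
\beta(v)=\omega_Q\eta_j\psi\big((v-v_Q)/h_j\big),\qquad b(v)=h_j^2\beta(v),
\]
and let both functions vanish elsewhere. Then \(\beta\) is continuous, and \(b\) is \(C^2\) with small \(C^2\) norm. Replacing \(\varphi\) by \(\varphi+b\) gives a \(C^2\) body \(K_\omega\) with positive curvature.

On each cell \(\{v\in Q,\ 0<t<h_j^2\}\), replace \(f_0\) by
\[
f_\omega=a(1-\beta)^{-\alpha}(t-b)^{\alpha-1}\mathbf 1\{t>b\}.
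\]
This preserves the mass \(ah_j^{m+2\alpha}/\alpha\) of the cell. Over \(Q_j\), for \(h_j^2\le t<1/2\), the unchanged density differs from this expression by a factor \(1+O(\eta_j)\). This factor tends to one uniformly as the boundary is approached, since \(j\) must then tend to infinity. Also, the ratio of \(t-b\) to the distance from \(\partial K_\omega\) tends uniformly to \((1+\|\nabla(\varphi+b)\|^2)^{1/2}\). Hence \(f_\omega\) satisfies (i) and (ii).

Let the bits be independent and fair. With \(n_j\) samples, a given cell over \(Q_j\) is empty with probability at least \(1/C\). On that event, the law of the samples does not depend on the bit of that cell.

Let \(R_j\) be the region over \(Q_j\) between the graphs with all bits \(0\) and all bits \(1\). Almost every point of \(R_j\) belongs to \(K_\omega\) for exactly one value of its bit. So the variable
\[
Y_j(\omega)=E_\omega\big|(\tilde K_{n_j}\triangle K_\omega)\cap R_j\big|\big/|R_j|\in[0,1]
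\]
has mean at least \(1/(2C)\). By Fatou's lemma applied to \(1-Y_j\), some \(\omega\) has \(\limsup_jY_j(\omega)>0\). The theorem follows because
\[
|R_j|=\eta_jh_j^2|Q_j|\int\psi\ \ge\ j\,\epsilon_{n_j}s_{n_j}\int\psi .
\]

For the uniform case, take instead a nonzero \(\psi\) with \(|\psi|\le1\) and \(\int\psi=0\). Use the cells \(\{v\in Q,\ |t|<h_j^2\}\) and the uniform density on \(K_\omega\). The masses of the cells again do not depend on \(\omega\), and the argument applies with \(\int|\psi|\) in the last display. (Q.E.D.)

#### Proof of Theorem 5.

Suppose that \(E|\tilde K_n\triangle K|=o(s_n)\) for every density satisfying (i) and (ii) with this \(\alpha\). We construct densities \(f_j\) on \([b_j,1]\) that equal \(A_j(x-b_j)^{\alpha-1}\) near \(b_j\), starting from \(f_1\propto\min(x,1-x)^{\alpha-1}\) on \([0,1]\). Put \(\eta_j=2^{-j-1}\).

Given \(f_j\) and a large \(n\), let \(I=(b_j,\,b_j+s_n/\eta_j)\). Define \(f_{j,n}\) to equal \(f_j\) outside \(I\), and
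\[
f_{j,n}(x)=A_j(1-\eta_j)^{-\alpha}(x-b_j-s_n)^{\alpha-1}\mathbf 1\{x>b_j+s_n\}\qquad(x\in I).
\]
Both densities give \(I\) the mass \(A_j/(\alpha n\eta_j^\alpha)\).

For \(n\) samples from \(f_{j,n}\), the likelihood ratio with respect to \(f_j\) is a product over the samples in \(I\). Their number is bounded in probability, and the factors are finite with a law that does not depend on \(n\). So the ratio is bounded in probability. Consequently, events whose probability tends to one under \(f_j\) also have probability tending to one under \(f_{j,n}\). By our supposition, this applies to
\[
B_{j,n}=\big\{|\tilde K_n\cap(b_j,b_j+s_n)|\ge s_n/2\big\}.
\]

Choose \(n_j\) so that \(B_{j,n_j}\) has probability at least \(3/4\) under \(f_{j+1}:=f_{j,n_j}\). Write \(I_j\) for the corresponding interval, so that \(b_{j+1}=b_j+s_{n_j}\) and \(A_{j+1}=A_j(1-\eta_j)^{-\alpha}\). For \(j\ge2\), take \(n_j\) large enough that \(I_j\subset I_{j-1}\), that \(s_{n_j}\le s_{n_{j-1}}/2\), and that \(I_j\) has mass at most \(1/(4n_{j-1})\).

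The intervals \(I_j\) shrink to \(b=\lim b_j\). The densities converge to a density \(f\) on \([b,1]\) that equals \(f_j\) outside \(I_j\). On the part of \(I_{j-1}\) to the right of \(I_j\),
\[
f(x)=A_j(x-b_j)^{\alpha-1},\qquad 0\le b-b_j\le2s_{n_j}\le2\eta_j(x-b_j).
\]
Since \(A_j\) has a finite positive limit, \(f\) satisfies (ii).

The laws of \(n_j\) samples from \(f\) and from \(f_{j+1}\) differ by at most \(1/4\) in total variation. Hence \(B_{j,n_j}\) has probability at least \(1/2\) under \(f\). The interval \((b_j,b_{j+1})\) lies outside the support of \(f\), so
\[
E|\tilde K_{n_j}\triangle[b,1]|\ge s_{n_j}/4
\]
for every \(j\). This contradicts the supposition. (Q.E.D.)
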